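# Sharp dependence thresholds for nonrandomized tests of marginal homogeneity in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ independent and identically distributed pairs in a separable Hilbert space, the Cramér–von Mises bootstrap test of Ditzhaus and Gaigall is asymptotically exact at each distribution that has equal marginals and satisfies a density condition. We determine how far this can be strengthened by nonrandomized tests that ignore the order of the pairs. No such test is exact: its null rejection probability has infimum 0 or supremum 1. If Spearman's rho, or Kendall's tau, of the first coordinates is at most $1-d_n$, uniform asymptotic exactness is attainable by such tests if and only if $nd_n\to\infty$. Under a balance condition on the projections, which is void on the real line, the bootstrap test attains this threshold for rho. For tau, under the same condition, it is uniformly asymptotically exact if and only if $n^{2/3}d_n\to\infty$. If $n^{2/3}d_n\to0$, its worst-case asymptotic size exceeds $0.69$ at every nominal level. For Gaussian pairs with the same correlation $r$ in all directions, we compute its limiting size in the critical window $1-r\asymp n^{-4/3}$.

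## 1 Introduction

Two hypotheses express that the members of a pair behave alike: exchangeability, and the weaker marginal homogeneity. The first admits distribution-free tests, see Bell and Haller (1969). For the second, Gaigall (2020) studied a Cramér–von Mises statistic on the real line. Ditzhaus and Gaigall (2020) extended it to Hilbert spaces by averaging over projections, and showed that a bootstrap test is consistent and asymptotically exact. Bugni, Bunting and Ren (2024) treated panels with several periods, and Ye, Qiu and Zhang (2027) treated metric spaces. These size guarantees concern a fixed null distribution.

Negative results are available for neighbouring questions. Bahadur and Savage (1956) and Romano (2004) showed how rare observations destroy uniform validity in inference about a mean. Dutz and Zhang (2025) characterized the hypotheses that admit group-based randomization tests, and excluded several moment and quantile hypotheses. Hang et al. (2026) found a conflict between asymptotic exactness and local power for marginal homogeneity when the pairing is unobserved.

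Here the pairing is observed, and our lower bound covers every measurable nonrandomized test that ignores the order of the pairs. We show that finite-sample exactness is impossible for these tests, and we find where uniform asymptotic exactness begins. Suppose that a rank correlation between the first coordinates of the two members is at most $1-d_n$. Then the following conditions are necessary and sufficient.

| | Spearman's rho | Kendall's tau |
|---|---|---|
| some test of this class | $nd_n\to\infty$ | $nd_n\to\infty$ |
| the bootstrap test, under the balance condition (2.1) | $nd_n\to\infty$ | $n^{2/3}d_n\to\infty$ |

Thus the bootstrap test is optimal on one scale and improvable on the other. Strong dependence is a natural concern in the application of Ditzhaus and Gaigall (2020), who compare, among others, two indices of the same stock market.

Several tools are borrowed. Using the theorem of Ramsey (1930) to make an arbitrary procedure depend only on order patterns is a standard device in complexity theory, see Moran, Snir and Manber (1985). Our liberal example uses rare pairs in the manner of Bahadur and Savage. Lemma 2 is a Gaussian approximation of a familiar kind, compare Xu, Zhang and Wu (2019) and Chakraborty and Das (2026). Lemma 3 uses decoupling as in Costello, Tao and Vu (2006).

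Section 2 contains the model and the thresholds. Section 3 treats Gaussian models for returns. The proofs are collected in the Appendix.

## 2 Uniformly exact testing of marginal homogeneity in Hilbert spaces

Let $H\neq\{0\}$ be a separable real Hilbert space with orthonormal basis $(e_i)_{i\in I}$, where $I=\mathbb N$ or $I=\{1,\dots,|I|\}$. Let $X_j=(X_{j,1},X_{j,2})$, $j=1,\dots,n$, be independent with law $P$ on $H\times H$. We keep the density condition of Ditzhaus and Gaigall (2020).

**(D)** For each $i\in I$, the vector $(\langle X_{1,1},e_i\rangle,\langle X_{1,2},e_i\rangle)$ has a density whose positivity set is open and convex.

Write $\mathcal H$ for the set of laws that satisfy (D) and have equal marginals. Fix $\alpha\in(0,1)$.

Their test depends on two distributions $\nu_1,\nu_2$ that charge every point of $I$. Draw $k$ from $\nu_1$, draw $i_1,\dots,i_k$ from $\nu_2$ without replacement, and draw $(m_1,\dots,m_k)$ uniformly from the unit sphere. Let $\mathcal P$ be the law of $\sum_jm_je_{i_j}$. Let $F_{n,i}(x,\cdot)$ be the empirical distribution function of $\langle x,X_{1,i}\rangle,\dots,\langle x,X_{n,i}\rangle$, and put $\bar F_n=(F_{n,1}+F_{n,2})/2$. Stars refer to a sample of $n$ pairs drawn with replacement. Define

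$$\mathrm{CvM}_n=n\iint(F_{n,1}-F_{n,2})^2(x,y)\,\bar F_n(x,dy)\,\mathcal P(dx),$$

$$\mathrm{CvM}_n^*=n\iint(F^*_{n,1}-F_{n,1}-F^*_{n,2}+F_{n,2})^2(x,y)\,\bar F^*_n(x,dy)\,\mathcal P(dx).$$

The bootstrap test $\varphi_n^*$ rejects when $\mathrm{CvM}_n$ exceeds the smallest conditional $(1-\alpha)$-quantile of $\mathrm{CvM}_n^*$.

A *symmetric nonrandomized test* is a Borel function $\varphi:(H^2)^n\to\{0,1\}$ that is invariant under permutations of the $n$ pairs. No invariance within pairs is required. The test $\varphi_n^*$, with the exact bootstrap quantile, is of this kind. We call a sequence of tests $\varphi_n$ *uniformly exact* on $\mathcal H_n\subset\mathcal H$ if

$$\sup_{P\in\mathcal H_n}|\mathrm E_P\varphi_n-\alpha|\to0\quad\text{as }n\to\infty.$$

Let $\rho_x$ and $\tau_x$ be Spearman's rho and Kendall's tau of $(\langle x,X_{1,1}\rangle,\langle x,X_{1,2}\rangle)$. Put $\rho=\rho_{e_1}$ and $\tau=\tau_{e_1}$. For $B\in[1,\infty]$ consider the balance condition

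$$\int(1-\rho_x)\,\mathcal P(dx)\le B(1-\rho).\tag{2.1}$$

It says that the first coordinate is not much more strongly coupled than an average projection. It is void if $B=\infty$ or $H=\mathbb R$. We work with the classes

$$\mathcal H_\rho(d,B)=\{P\in\mathcal H:\ 1-\rho\ge d,\ (2.1)\text{ holds}\},$$

$$\mathcal H_\tau(d,B)=\{P\in\mathcal H:\ 1-\tau\ge d,\ (2.1)\text{ holds}\}.$$

Throughout, $d,d_n\in(0,1/4]$.

### 2.1 A lower bound for all symmetric nonrandomized tests

**Theorem 1.** *Let $n\ge1$ and let $\varphi$ be a symmetric nonrandomized test.*

*(a) We have $\inf_{P\in\mathcal H}\mathrm E_P\varphi=0$ or $\sup_{P\in\mathcal H}\mathrm E_P\varphi=1$.*

*(b) For every $d\in(0,1/4]$,*

$$\sup_{P\in\mathcal H_\rho(d,1)\cap\mathcal H_\tau(d,1)}|\mathrm E_P\varphi-\alpha|\ \ge\ \min(\alpha,1-\alpha)^2e^{-10nd}.$$

The proof needs only finite mixtures of Gaussian laws. Applying (a) to the indicators $\mathbf 1\{T\le y\}$ shows that a symmetric real statistic $T$ that is distribution-free on $\mathcal H$ is almost surely constant. Under exchangeability, by contrast, the sign statistic of the first coordinates is distribution-free.

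Both restrictions on $\varphi$ are needed, since either an external random number or the order of the sample provides a nonconstant variable with known distribution. The theorem does not exclude conservative tests.

### 2.2 Asymptotic theory of the bootstrap test

**Theorem 2.** *Let $1\le B<\infty$.*

*(a) The test $\varphi_n^*$ is uniformly exact on $\mathcal H_\rho(d_n,B)$ if and only if $nd_n\to\infty$.*

*(b) It is uniformly exact on $\mathcal H_\tau(d_n,B)$ if and only if $n^{2/3}d_n\to\infty$.*

*(c) If $n^{2/3}d_n\to0$, then for every $\alpha\in(0,1)$,*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal H_\tau(d_n,B)}\mathrm E_P\varphi_n^*\ \ge\ e^{-(\sqrt3-1)/2}>0.69.$$

By (c), the exponent $2/3$ remains sharp at the usual levels if one asks only for asymptotic size at most $\alpha$. We do not claim that the constant in (c) is optimal, and we do not determine the thresholds of $\varphi_n^*$ without (2.1).

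### 2.3 A test that attains the lower bound

Put $Z_j=(\langle X_{j,1},e_1\rangle,\langle X_{j,2},e_1\rangle)$. For $z,z'\in\mathbb R^2$, let $J(z,z')=1$ if $(z_2-z_1)(z_2'-z_1')<0$ and the closed intervals spanned by $z$ and by $z'$ intersect. Otherwise let $J(z,z')=0$. Put $N_n=\sum_{i<j}J(Z_i,Z_j)$, and let $\hat\tau_n$ be the sample version of $\tau$. With $\operatorname{fr}$ denoting the fractional part, define for $n\ge2$

$$\psi_n=\begin{cases}\varphi_n^*,&\text{if }n^{1/4}(1-\hat\tau_n)>1+\operatorname{fr}(\sqrt3N_n),\\ \mathbf 1\{\operatorname{fr}(\sqrt2N_n)<\alpha\},&\text{otherwise.}\end{cases}$$

**Theorem 3.** *The symmetric nonrandomized test $\psi_n$ is uniformly exact on $\mathcal H_\rho(d_n,\infty)\cup\mathcal H_\tau(d_n,\infty)$ whenever $nd_n\to\infty$. Under every fixed law satisfying (D), with or without equal marginals, $P(\psi_n\neq\varphi_n^*)\to0$.*

Hence $\psi_n$ has the same limiting power as $\varphi_n^*$ at fixed laws satisfying (D), and along sequences contiguous to them. Its purpose is to prove that the threshold from Theorem 1 is sharp on both scales, without (2.1). It is not meant for practice, because for very strongly dependent data it only imitates a coin toss.

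## 3 Applications to Gaussian models for stock market returns

Let $G_j,G_j'$, $j\ge1$, be independent centered Gaussian vectors in $H$ with one fixed injective covariance operator. For $a\in H$ and $r_n\in[0,1)$ put

$$X_{j,1}=a+G_j,\qquad X_{j,2}=a+r_nG_j+\sqrt{1-r_n^2}\,G_j'.\tag{3.1}$$

This covers the log-return curves of two correlated Black–Scholes prices with equal drifts and volatilities. It also covers the Brownian bridges that Ditzhaus and Gaigall (2020) simulate under the null hypothesis. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *In model (3.1), suppose that $n^2(1-r_n)^{3/2}\to c\in[0,\infty]$. Then*

$$\mathrm E\varphi_n^*\to1-\Phi\Big(\Phi^{-1}(1-\alpha)+\frac1{\sqrt{\kappa c}}\Big),\qquad \kappa=\frac{16(2-\sqrt2)}{3\pi^2}\,\nu_1(\{1\})^2\sum_{i\in I}\nu_2(\{i\})^2.$$

*The limit is read as $0$ for $c=0$ and as $\alpha$ for $c=\infty$.*

So the bootstrap also fails for exchangeable Gaussian pairs, in the conservative direction. The cause is that each pair enters both the integrand and the integrating measure. In the critical window this adds $1/2$ to $n\mathrm{CvM}_n$, but $1$ to $n\mathrm{CvM}_n^*$. The direction agrees with the empirical sizes of 2.6% to 4.3% at level 5% that Ditzhaus and Gaigall report for their largest correlation, although a limit theorem makes no claim about their setting $n=20$, $r=0.5$.

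## A Proofs

We write $\nu(g)=\int g\,d\nu$, and $C$ denotes absolute constants.

If all coordinates of $z\in H$ are nonzero, then $\langle x,z\rangle\ne0$ for $\mathcal P$-almost all $x$. For $P\in\mathcal H$ this applies almost surely to $X_{1,1}-X_{1,2}$ and to $X_{1,1}-X_{2,1}$. By Fubini's theorem, almost every projection therefore has no ties within pairs and a continuous marginal distribution function $F(x,\cdot)$.

On $H\times\mathbb R$ define the functions and probability measures

$$\xi_j(x,y)=\mathbf 1\{\langle x,X_{j,1}\rangle\le y\}-\mathbf 1\{\langle x,X_{j,2}\rangle\le y\},\qquad Q_j(g)=\frac12\sum_{i=1}^2\int g(x,\langle x,X_{j,i}\rangle)\,\mathcal P(dx).$$

Bars denote averages over $j$. Put $S=\sum_j\xi_j$ and $S^*=\sum_j(\xi_j^*-\bar\xi)$. Then

$$n\mathrm{CvM}_n=\bar Q(S^2),\qquad n\mathrm{CvM}^*_n=\bar Q^*(S^{*2}).$$

Under $\mathcal H$ we have $\mathrm E\xi_j=0$ pointwise and $Q_j(\xi_j^2)=1/2$ almost surely. Put

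$$Q=\mathrm EQ_1,\quad v=\mathrm E\xi_1^2,\quad\mu(g)=\mathrm EQ_1(\xi_1g),\quad s=\frac16\int(1-\rho_x)\,\mathcal P(dx),\quad\varepsilon_n^2=nQ(v^2)+\frac1n.$$

Here $\mu$ is a deterministic signed measure with $|\mu|\le Q$. Note that $Q(v)\le\min(\varepsilon_n,\varepsilon_n^2)$.

Norms and inner products of functions refer to $L^2(Q)$. Let $\Sigma$ be the covariance operator of $\xi_1$ and $\sigma$ its Hilbert–Schmidt norm, so that $\sigma^2=\mathrm E\langle\xi_1,\xi_2\rangle^2$. Let $\Psi$ be the distribution function of $(\|G\|^2-\operatorname{tr}\Sigma)/\sigma$ for $G\sim N(0,\Sigma)$, and put

$$W_n=\frac{\|S\|^2-n\operatorname{tr}\Sigma}{n\sigma},\qquad W_n^*=\frac{\|S^*\|^2-n\operatorname{tr}\Sigma}{n\sigma}.$$

All these objects may depend on $n$ through the law. The symbols $O_P$ and $o_P$ refer to the joint distribution of the data and the bootstrap sample.

Our statements about the bootstrap follow from one general result. Its proof uses Lemmas 1 and 2 below.

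**Theorem 5.** *Let $P_n\in\mathcal H$ be any sequence of laws.*

*(a) We have*

$$n\mathrm{CvM}_n=\|S\|^2+2\mu(S)+\tfrac12+O_P(\varepsilon_n),\qquad n\mathrm{CvM}^*_n=\|S^*\|^2+2\mu(S^*)+1+O_P(\varepsilon_n).$$

*(b) If $s=o(n\sigma^2)$, the distribution function of $W_n$ and the conditional distribution function of $W_n^*$ differ from $\Psi$ by $o(1)$ and $o_P(1)$, respectively, in supremum norm.*

*(c) If in addition $n\sigma\to\infty$, then $\varphi_n^*=\mathbf 1\{\Psi(W_n)>1-\alpha\}$ with probability tending to one, and $\mathrm E\varphi_n^*\to\alpha$.*

**Proof.** (a) *Step 1: a moment bound.* Let $(\eta_j,R_j)$ be i.i.d., where $\eta_j$ is a pointwise centered random function bounded by 2 and $R_j$ is a random probability measure. Put $L=\sum_j\eta_j$, $R=\mathrm ER_1$, $w=\mathrm E\eta_1^2$ and $m(g)=\mathrm ER_1(\eta_1g)$. We claim that

$$\mathrm E\big[\bar R(L^2)-R(L^2)-2m(L)-\mathrm ER_1(\eta_1^2)\big]^2\le C\big(nR(w^2)+1/n\big).\tag{A.1}$$

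With $\Delta_k=R_k-R$ we have

$$(\bar R-R)(L^2)=A_1+\dots+A_5+2\tfrac{n-1}n\,m(L),$$

where

$$A_1=\frac{n-1}n\sum_k\Delta_k(w),\qquad A_2=\frac1n\sum_{i\ne k}\Delta_k(\eta_i^2-w),\qquad A_3=\frac1n\sum_k\Delta_k(\eta_k^2),$$

$$A_4=\frac1n\sum_{i,j,k\text{ distinct}}\Delta_k(\eta_i\eta_j),\qquad A_5=\frac2n\sum_{i\ne k}\big[\Delta_k(\eta_i\eta_k)-m(\eta_i)\big].$$

The kernels of $A_1,A_2,A_4,A_5$ have mean zero in each variable when the others are fixed. A sum of such a kernel over $l$ distinct indices has second moment at most $l!\,n^l$ times that of the kernel. By Jensen's inequality, the four kernels have second moments at most $R(w^2)$, $4R(w)$, $R(w^2)$ and $16R(w)$.

Moreover, $A_3$ has mean $\mathrm ER_1(\eta_1^2)-R(w)$ and variance at most $16/n$, and $\mathrm Em(L)^2\le4nR(w)$. Since $R(w)$ and $R(w)^2$ are at most $nR(w^2)+1/n$, (A.1) follows. The choice $(\eta_j,R_j)=(\xi_j,Q_j)$ gives the first expansion.

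*Step 2: the bootstrap sample.* Apply (A.1), given the data, to $(\xi_j^*-\bar\xi,Q_j^*)$. Now $R=\bar Q$ and $w\le n^{-1}(1+\sum_{i\ge2}\xi_i^2)$. Hence

$$n\mathrm E\bar Q(w^2)=n\mathrm EQ_1(w^2)\le1/n+3Q(v)+nQ(v^2)\le C\varepsilon_n^2.$$

With $\hat\mu(g)=n^{-1}\sum_kQ_k((\xi_k-\bar\xi)g)$, we obtain

$$n\mathrm{CvM}_n^*=\bar Q(S^{*2})+2\hat\mu(S^*)+\frac1n\sum_kQ_k\big((\xi_k-\bar\xi)^2\big)+O_P(\varepsilon_n).\tag{A.2}$$

We have $\mathrm E\bar Q(S^2)=(n-1)Q(v)+1/2$. The third term therefore differs from $1/2$ by at most $3\bar Q(|\bar\xi|)=O_P(n^{-1/2})$.

The conditional second moment of $(\hat\mu-\mu)(S^*)$ is at most $\sum_i(\hat\mu-\mu)(\xi_i)^2$, and

$$(\hat\mu-\mu)(\xi_i)=\frac1n\sum_k\big[Q_k(\xi_k\xi_i)-\mu(\xi_i)\big]-\bar Q(\bar\xi\xi_i).$$

Given $X_i$, the summands with $k\ne i$ are independent and centered. Thus the average has second moment at most $C(Q(v)/n+n^{-2})$. Also $\sum_i\bar Q(\bar\xi\xi_i)^2\le\bar Q(S^2)/n$. It follows that $\hat\mu(S^*)=\mu(S^*)+O_P(\varepsilon_n)$.

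*Step 3: replacing $\bar Q$ by $Q$.* For every symmetric bilinear form $[\cdot,\cdot]$ determined by the data,

$$\mathrm E^*[S^*,S^*]=\sum_i[\xi_i,\xi_i]-\frac{[S,S]}n,\qquad\operatorname{Var}^*[S^*,S^*]\le3\sum_{i,j}[\xi_i,\xi_j]^2.\tag{A.3}$$

For the inequality, split $[S^*,S^*]$ into its diagonal and off-diagonal sums, which are uncorrelated. Then use that centering the rows and columns of a matrix does not increase its Frobenius norm.

Take $[f,g]=(\bar Q-Q)(fg)$. Step 1, for the original sample, gives

$$\sum_i[\xi_i,\xi_i]=A_1+A_2+A_3=\tfrac12+O_P(\varepsilon_n).$$

Also $\mathrm E|[S,S]|/n\le2Q(v)+1/n$. In the sum $n[\xi_i,\xi_j]=\sum_k(Q_k-Q)(\xi_i\xi_j)$, the terms with $k\notin\{i,j\}$ are independent and centered given $X_i,X_j$. The kernel bounds of Step 1 yield

$$n^2\mathrm E[\xi_i,\xi_j]^2\le\begin{cases}C(nQ(v^2)+Q(v)),&i\ne j,\\ C(nQ(v)+1),&i=j.\end{cases}$$

By (A.3), $\bar Q(S^{*2})=\|S^*\|^2+1/2+O_P(\varepsilon_n)$. Inserting this into (A.2) proves the second expansion.

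(b) Lemma 1 gives $\mathrm E\|\xi_1\|^4\le s$, so Lemma 2 applies to $W_n$. Given the data, $\xi_1^*-\bar\xi$ has covariance $\Gamma=n^{-1}\sum_j\xi_j\otimes\xi_j-\bar\xi\otimes\bar\xi$. Both $\mathrm E\|\Gamma-\Sigma\|_{HS}$ and $\mathrm E|\operatorname{tr}(\Gamma-\Sigma)|$ are at most $\sqrt{s/n}+\sqrt s/n$. Also $\mathrm E\|\xi_1^*-\bar\xi\|^4\le16s$. Hence Lemma 2 applies conditionally, with $\beta=o_P(1)$.

(c) The $Q$-density of $\mu$ has norm at most 1, so $\mathrm E\mu(S)^2$ and $\mathrm E\mu(S^*)^2$ are at most $n\sigma$. By Lemma 1, $\varepsilon_n^2\le2ns+1/n=o(n^2\sigma^2)$. Part (a) now gives

$$(\mathrm{CvM}_n-\operatorname{tr}\Sigma)/\sigma=W_n+o_P(1),\qquad(\mathrm{CvM}^*_n-\operatorname{tr}\Sigma)/\sigma=W^*_n+o_P(1).$$

By (b) and Lemma 2(a), the bootstrap distribution function at $\mathrm{CvM}_n$ and its left limit both equal $\Psi(W_n)+o_P(1)$. Since $\Psi(W_n)$ is asymptotically uniform, the claim follows. $\square$

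Put $U_x=F(x,\langle x,X_{1,1}\rangle)$ and $V_x=F(x,\langle x,X_{1,2}\rangle)$. Let $\delta=\mathrm E|U_{e_1}-V_{e_1}|$ and $p_1=\mathcal P(\{e_1\})>0$.

**Lemma 1.** *For $P\in\mathcal H$ we have $\mathrm E\|\xi_1\|^4\le s$, $Q(v^2)\le2s$, and*

$$\sigma\ge p_1\max\Big(\frac{1-\rho}6,\frac{\delta^{3/2}}{\sqrt3}\Big),\qquad\delta\ge\max\Big(\frac{1-\rho}6,\frac{1-\tau}4\Big).$$

**Proof.** We have $\mathrm E(U_x-V_x)^2=(1-\rho_x)/6$ and $\|\xi_1\|^2=\int|U_x-V_x|\,\mathcal P(dx)$. This gives the first bound, and also $\delta\ge(1-\rho)/6$.

Fix $x$. Let $K(u,u')$ be the probability that both $u$ and $u'$ lie between $U_x$ and $V_x$, and put $k(u)=K(u,u)$. Then $\iint K=(1-\rho_x)/6$ and $\int k=\mathrm E|U_x-V_x|$. Since both endpoints are uniform,

$$k(u)\le2\min(u,1-u),\qquad K(u,u')\ge k(u)-2|u-u'|.$$

Integrating over $|u'-u|\le k(u)/2$ gives $\iint K\ge\frac12\int k^2$ and $\iint K^2\ge\frac13\int k^3$. The first inequality, integrated over $x$, is $Q(v^2)\le2s$. For $x=e_1$ we have $\sigma^2\ge p_1^2\iint K^2$, and Jensen's inequality gives both bounds on $\sigma$.

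The last bound is a population form of an inequality of Diaconis and Graham (1977). Let $(U,V)$ and $(U',V')$ be independent copies of $(U_{e_1},V_{e_1})$. If $U<U'$ and $V'<V$, then almost surely $U<U'<V$ or $V'<V<U'$. Therefore

$$\frac{1-\tau}4=P(U<U',V'<V)\le\mathrm E(V-U)_++\mathrm E(U'-V')_+=\delta.\qquad\square$$

**Lemma 2.** *Let $\Sigma\neq0$ be a trace-class covariance operator on a separable Hilbert space, with $\sigma$ and $\Psi$ defined as above.*

*(a) We have $|\Psi(y)-\Psi(y')|\le C|y-y'|^{1/2}$.*

*(b) Let $\eta_1,\dots,\eta_n$ be i.i.d. and centered, with finite fourth moment and covariance $\Gamma$. Put*

$$\beta=\sigma^{-1}\Big(\|\Gamma-\Sigma\|_{HS}+|\operatorname{tr}(\Gamma-\Sigma)|+\sqrt{\mathrm E\|\eta_1\|^4/n}\Big).$$

*Then the distribution function of $(\|\sum_j\eta_j\|^2-n\operatorname{tr}\Sigma)/(n\sigma)$ differs from $\Psi$ by at most $C\beta^{1/7}$.*

**Proof.** Rescale so that $\sigma=1$.

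(a) If $\lambda_i$ are the eigenvalues of $\Sigma$, the characteristic function $\hat\Psi$ satisfies

$$|\hat\Psi(t)|=\prod_i(1+4t^2\lambda_i^2)^{-1/4}\le(1+4t^2)^{-1/4}.$$

The inequality of Esseen (1968) bounds the mass of any interval of length $h$ by $Ch\int_{|t|\le1/h}|\hat\Psi(t)|\,dt$. This is at most $C\sqrt h$.

(b) Assume $\beta\le1$. Replace the vectors $\eta_j/\sqrt n$ one at a time by independent $N(0,\Sigma/n)$ vectors. Since $\operatorname{tr}\Sigma\le2\beta\sqrt n$, a summand $u$ of either kind satisfies $\mathrm E\|u\|^4\le12\beta^2/n$. Its covariance has Hilbert–Schmidt norm at most $2/n$. Let $z$ be the sum of the other summands and $\Lambda$ its covariance. Then $\|\Lambda\|_{HS}\le2$, and

$$\mathrm E\langle z,u\rangle^2\le4/n,\qquad\mathrm E\langle z,u\rangle^4\le n(12\beta^2/n)^2+3\mathrm E\langle\Lambda u,u\rangle^2\le C\beta^2/n.$$

Suppose that the first three derivatives of $g$ are bounded by 1. With $y=\|z\|^2$, $a=2\langle z,u\rangle$ and $b=\|u\|^2$,

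$$g(\|z+u\|^2)=g(y)+g'(y)(a+b)+\tfrac12g''(y)a^2+O(|a|^3+|a|b+b^2).$$

By the Cauchy–Schwarz inequality, the expected remainder is at most $C\beta/n$. The expectations of the other terms for the two kinds of $u$ differ by at most

$$n^{-1}\big(|\operatorname{tr}(\Gamma-\Sigma)|+2\|\Gamma-\Sigma\|_{HS}\|\Lambda\|_{HS}\big)\le C\beta/n.$$

The total error is thus at most $C\beta$. Smoothing the indicator of a half-line over a width $h\le1$ and using (a) gives the bound $C(\beta h^{-3}+\sqrt h)$. Take $h=\beta^{2/7}$. $\square$

The examples for Theorems 1 and 2(c) are built on the real line and embedded as follows. Fix $b\in H$ with all coordinates nonzero, and map $(Y_1,Y_2)$ to $(Y_1b,Y_2b)$. This preserves (D) and equality of the marginals. The rank correlations in direction $e_1$, and in almost every other direction, are those of $(Y_1,Y_2)$. Hence (2.1) holds with $B=1$.

**Proof of Theorem 1.** By the embedding we may take $H=\mathbb R$.

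(a) Fix $m\ge2n$. By Ramsey's theorem there is $M$ such that, for every two-colouring of the $2n$-subsets of an $M$-set, some $m$-subset has all its $2n$-subsets in one colour.

Almost every point of $\mathbb R^{2n}$ is a Lebesgue point of $\varphi$. We can therefore choose $M$ points in $(0,1)$ such that every increasing $2n$-tuple of them is a Lebesgue point. Independent uniform points have this property almost surely. Give the subset $\{t_1<\dots<t_{2n}\}$ the colour

$$\varphi\big((t_1,t_2),(t_3,t_4),\dots,(t_{2n-1},t_{2n})\big).$$

Let $y_1<\dots<y_m$ be a homogeneous subset, with colour $c\in\{0,1\}$, and put $y_{m+1}=y_1$. For $h>0$ define

$$P_0=\frac1m\sum_{i=1}^mN_2\big((y_i,y_{i+1}),h^2\,\mathrm{Id}\big).$$

The centres form a cycle, so the marginals agree and $P_0\in\mathcal H$.

Consider the mixture labels of $n$ observations. With probability at least $1-2n^2/m$, none equals $m$ and any two differ by at least 2. In that case the $n$ centres, after reordering the pairs, form an increasing $2n$-tuple. By symmetry and the Lebesgue point property, the expectation of $\varphi$ given such labels tends to $c$ as $h\to0$. Thus, for all small $h$,

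$$|\mathrm E_{P_0}\varphi-c|\le3n^2/m.\tag{A.4}$$

One colour occurs for infinitely many $m$, which proves (a).

(b) Let $P_1$ be the equal mixture of $N_2((-1,2),h^2\mathrm{Id})$ and $N_2((2,-1),h^2\mathrm{Id})$. Put $P_p=(1-p)P_0+pP_1\in\mathcal H$.

As $h\to0$, with probability tending to one, a pair from $P_1$ encloses $(-1/2,3/2)$ and a pair from $P_0$ lies inside it. Two such pairs are discordant, and the marginal mass of this interval tends to $1-p$. Hence, uniformly in $p\in[0,1]$,

$$1-\rho\ge6p(1-p)^2-o(1),\qquad1-\tau\ge4p(1-p)-o(1).$$

For $p\in[d/2,d]$ both main terms are at least $3d/2$. So for small $h$ all these laws belong to $\mathcal H_\rho(d,1)\cap\mathcal H_\tau(d,1)$.

We can write

$$f(p):=\mathrm E_{P_p}\varphi-\alpha=\sum_{k=0}^na_k\binom nkp^k(1-p)^{n-k},\qquad|a_k|\le1.$$

For complex $p$ this gives $|f(p)|\le(|p|+|1-p|)^n\le e^{2n|p|}$. Put

$$p(\zeta)=\frac{3d}4+\frac d8(\zeta+\zeta^{-1}),\qquad\gamma=3+\sqrt8.$$

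The unit circle is mapped onto $[d/2,d]$, and $p(-\gamma)=0$. On $|\zeta|=\gamma^2$ we have $|p(\zeta)|\le5d$, because $\gamma^2+\gamma^{-2}=34$. Hadamard's three-circles theorem for the radii $1,\gamma,\gamma^2$ gives

$$|f(0)|^2\le e^{10nd}\max_{d/2\le p\le d}|f(p)|.$$

By (A.4), $|f(0)|\ge\min(\alpha,1-\alpha)-3n^2/m$. Let $m\to\infty$. $\square$

**Proof of Theorem 2.** *Sufficiency in (a) and (b).* Take any sequence of laws from the classes in question. In both cases Lemma 1 gives $n\sigma\to\infty$. Together with (2.1), it gives $s\le B\sigma/p_1=o(n\sigma^2)$. Theorem 5(c) applies.

*Necessity.* For (a), use Theorem 1(b). For (b), suppose that $n^{2/3}d_n$ is bounded along a subsequence. Model (3.1) satisfies (2.1) with $B=1$, and

$$1-\tau=\frac2\pi\arccos r_n\ge\frac2\pi\sqrt{2(1-r_n)}.$$

Take $1-r_n=c^{2/3}n^{-4/3}$ with a large finite $c$. Along the subsequence, these laws eventually lie in $\mathcal H_\tau(d_n,B)$. Their rejection probabilities have a limit below $\alpha$ by Theorem 4, whose proof uses only the sufficiency just shown.

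(c) Fix $t>(\sqrt3-1)/2$, so that $t^2+t>1/2$. Put $k=\lceil n^{2/3}\rceil$ and $q=\sqrt{kd_n}\to0$. Divide $(0,1)$ into $k$ equal cells. For large $n$, let $U$ be uniform on $(0,1)$ and generate $V$ by one of three rules.

1. With probability $1-q-n^{-2}$, let $V=U+D$ modulo 1, where $D$ is independent and uniform on $(0,2t/n)$.
2. With probability $q$, draw $V$ uniformly from the cell of $U$.
3. With probability $n^{-2}$, draw $V$ uniformly from $(0,1)$.

Both marginals are uniform, and the density is positive on the open unit square. Two pairs of type 2 in the same cell are discordant with probability $1/2$, so $1-\tau\ge q^2/k=d_n$. The embedded law thus belongs to $\mathcal H_\tau(d_n,1)$. Also $v=O(n^{-2/3})$ uniformly, so $\varepsilon_n\to0$.

Put $\zeta_j(u)=\mathbf 1\{U_j\le u\}-\mathbf 1\{V_j\le u\}$. Then $\langle\xi_i,\xi_j\rangle=\int_0^1\zeta_i\zeta_j$. The two signs of $\langle x,b\rangle$ are equally likely under $\mathcal P$, which gives $\mu(\xi_j)=\int_0^1m\zeta_j$ with

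$$m(u)=\tfrac14\mathrm E[\operatorname{sgn}(V-U)\mid U=u]+\tfrac14\mathrm E[\operatorname{sgn}(V-U)\mid V=u].$$

We have $|m|\le1/2$. Since $P(V>U)\to1$, also $m\to1/2$ in $L^1$.

Let $\mathcal G$ be the event that no pair is of type 3 and no pair of type 1 wraps around. Then $P(\mathcal G)\to e^{-t}$. We argue conditionally on $\mathcal G$ and write $\mathrm E'$ for the corresponding expectation. The pairs remain i.i.d., and the remainders in Theorem 5(a) remain $o_P(1)$.

Type 2 is exchangeable and contributes nothing to $\mathrm E'\zeta_1$. Hence $n\mathrm E'\zeta_1(u)\to t$ boundedly on $(0,1)$. Moreover, $\|\xi_j\|^2=|U_j-V_j|=O(n^{-2/3})$ and

$$0\le\mathrm E'\zeta_1(u)\zeta_1(u')\le\frac{2t}n\mathbf 1\{|u-u'|\le2t/n\}+\frac{2q}k\mathbf 1\{|u-u'|\le1/k\}.$$

Squaring and integrating gives $n^2\mathrm E'\langle\xi_1,\xi_2\rangle^2=O(n^{-1}+q^2)\to0$.

The sum $\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$ has mean tending to $t^2$. Its variance is at most

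$$4n^3\mathrm E'\langle\xi_1,\mathrm E'\xi_2\rangle^2+2n^2\mathrm E'\langle\xi_1,\xi_2\rangle^2=O(n^{-1/3})+o(1).$$

Similarly, $2\mu(S)$ has mean tending to $t$ and variance $O(n^{-1/3})$. The bootstrap second moment of $\mu(S^*)$ is at most $\sum_j\mu(\xi_j)^2=O(n^{-1/3})$. Finally, $\|S\|^2/n$ and $\sum_{i,j}\langle\xi_i,\xi_j\rangle^2$ are $o_P(1)$, so (A.3) gives $\|S^*\|^2=\sum_j\|\xi_j\|^2+o_P(1)$.

By Theorem 5(a), conditionally on $\mathcal G$,

$$n\mathrm{CvM}_n-n\mathrm{CvM}_n^*\to t^2+t-\tfrac12>0\quad\text{in probability}.$$

The bootstrap probability of $\{\mathrm{CvM}_n^*<\mathrm{CvM}_n\}$ therefore tends to one in probability, and $P(\varphi_n^*=1\mid\mathcal G)\to1$. Hence $\liminf\mathrm E\varphi_n^*\ge e^{-t}$. Let $t\downarrow(\sqrt3-1)/2$. $\square$

For Theorem 3 we need equidistribution of irrational multiples of $N_n$. Write $\mathrm e(y)=\exp(2\pi iy)$.

**Lemma 3.** *Let $P_n\in\mathcal H$, and let $l=l_n\le n/2$ be integers with $l\delta\to\infty$. Let $\mathcal F_n$ be generated by the $X_j$ with $j>2l$. For every irrational $\vartheta$, the quantity $|\mathrm E[\mathrm e(\vartheta N_n)\mid\mathcal F_n]|$ is bounded by a deterministic sequence tending to zero.*

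**Proof.** Let $Z,\tilde Z$ be independent copies of $Z_1$. Put $f(z)=\mathrm EJ(z,Z)$ and $p=\mathrm Ef(Z)$. Call $\operatorname{sgn}(z_2-z_1)$ the sign of $z$.

By marginal homogeneity, the interval spanned by $Z$ covers a given point with either sign equally often. Averaging over the first component of $\tilde Z$ as that point gives $p\ge\delta/2$. Thus $lp\to\infty$.

Let $a\le1/2$ be the probability of the rarer sign, breaking a tie arbitrarily. On the other sign we have $f\le a$, and the integral of $f$ over that sign is $p/2$. Hence the points $z'$ of the other sign with $f(z')\ge p/4$ have probability at least $p/(4a)$. Let $A$ consist of all $(z,z')$ with such a $z'$ and with $z$ of the rarer sign. The product probability of $A$ is at least $p/4$.

For $(z,z')\in A$ put $g=J(z',\cdot)-J(z,\cdot)$. The two terms have disjoint supports, so $P(g(Z)=1)=f(z')\in[p/4,1/2]$. Therefore $g(Z)-g(\tilde Z)$, which is symmetric with values in $\{0,\pm1,\pm2\}$, is nonzero with probability at least $p/4$.

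For $l<j\le2l$ let $\tilde Z_j$ be further independent copies, and define

$$Y(z)=\sum_{l<j\le2l}\big[J(z,Z_j)-J(z,\tilde Z_j)\big],\qquad\chi=\int\mathrm e(\vartheta Y(z))\,P^Z(dz).$$

Apply the Cauchy–Schwarz inequality to the integral over $Z_1,\dots,Z_l$, and duplicate $Z_{l+1},\dots,Z_{2l}$. The terms of $N_n$ that do not involve the second block cancel, and the integral over the first block factorizes. This gives

$$|\mathrm E[\mathrm e(\vartheta N_n)\mid\mathcal F_n]|^2\le\mathrm E|\chi|^l.$$

For an integer $k\ne0$ put $c_k=\min_{m=1,2}(1-\cos2\pi mk\vartheta)>0$. Uniformly on $A$,

$$0\le\mathrm E\,\mathrm e\big(k\vartheta(Y(z')-Y(z))\big)=|\mathrm E\,\mathrm e(k\vartheta g(Z))|^{2l}\le(1-c_kp/4)^l\to0.$$

By Weyl's criterion, $\vartheta(Y(z')-Y(z))$ is asymptotically uniform modulo 1, uniformly on $A$. Given $\epsilon>0$, there is consequently $\gamma>0$ such that, for large $n$ and each $(z,z')\in A$, the inequality

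$$1-\cos2\pi\vartheta(Y(z')-Y(z))\ge\gamma$$

has probability at least $1-\epsilon$. By Markov's inequality, with probability at least $1-2\epsilon$ it holds on at least half of the mass of $A$.

The integral of its left side over all $(z,z')$ equals $1-|\chi|^2$. On that event, therefore, $1-|\chi|^2\ge\gamma p/8$. Hence $\mathrm E|\chi|^l\le2\epsilon+\exp(-\gamma lp/16)$ for large $n$. $\square$

**Proof of Theorem 3.** The estimator $\hat\tau_n$ is a U-statistic with a bounded kernel, so $\hat\tau_n-\tau=O_P(n^{-1/2})$ uniformly in the law. Under (D) we have $\tau<1$. This proves the second claim.

For the first, take any sequence of laws from the stated classes. Lemma 1 gives $n\delta\to\infty$. Passing to a subsequence, assume that $n^{1/4}(1-\tau)\to c\in[0,\infty]$. Then $n^{1/4}(1-\hat\tau_n)\to c$ in probability.

If $c=0$, the second branch of $\psi_n$ is used with probability tending to one. Lemma 3 with $l=\lfloor n/2\rfloor$ shows that $\operatorname{fr}(\sqrt2N_n)$ is asymptotically uniform. Hence $\mathrm E\psi_n\to\alpha$.

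If $c>0$, Lemma 1 gives $\liminf n^{1/4}\delta>0$ and $n\sigma^2\to\infty$. Since $s,\sigma\le1$, Theorem 5(c) applies. Take $l=\lfloor\sqrt n\rfloor$. Counting the terms of $\|S\|^2$ that involve an index at most $2l$ gives

$$\mathrm E\big(W_n-\mathrm E[W_n\mid\mathcal F_n]\big)^2\le\frac{2l+8ln\sigma^2}{n^2\sigma^2}\to0.$$

By Theorem 5(b),(c) and Lemma 2(a), $\varphi_n^*$ thus agrees, with probability tending to one, with an $\mathcal F_n$-measurable indicator whose mean tends to $\alpha$.

Apply Lemma 3 to $\vartheta=k_1\sqrt2+k_2\sqrt3$ for all integer pairs $(k_1,k_2)\ne(0,0)$. It follows that $(\varphi_n^*,\operatorname{fr}(\sqrt2N_n),\operatorname{fr}(\sqrt3N_n))$ converges in distribution to three independent variables, one Bernoulli with mean $\alpha$ and two uniform. In the limit, the third variable selects the branch, and each branch rejects with probability $\alpha$. Hence $\mathrm E\psi_n\to\alpha$. $\square$

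**Proof of Theorem 4.** For $c=\infty$ we have $n^{2/3}(1-\tau)\to\infty$, and the sufficiency part of Theorem 2(b) applies.

Let $c<\infty$ and $\theta=\sqrt{2(1-r_n)}=O(n^{-2/3})$. After standardization, the projection of $X_j$ on $x$ is

$$(M_{j,x}-\theta D_{j,x}/2,\ M_{j,x}+\theta D_{j,x}/2),\qquad M_{j,x}\sim N(0,1-\theta^2/4),\quad D_{j,x}\sim N(0,1).$$

The family of all $M_{j,x}$ is independent of the family of all $D_{j,x}$. We have $s\le\theta^2$, so $\varepsilon_n\to0$. Exchanging the members of a pair preserves its law and $Q_1$, but changes the sign of $\xi_1$. Hence $\mu=0$.

*The size of $\sigma$.* Let $\phi=\Phi'$ and $g(t)=\mathrm E(|D_{1,x}|-|t|)_+$. Let $K(y,y')$ be the probability that the standardized pair encloses both $y$ and $y'$. Conditioning on $D_{1,x}$ gives

$$K(y,y+\theta t)\le\theta g(t),\qquad K(y,y+\theta t)/\theta\to\phi(y)g(t).\tag{A.5}$$

Put $h_x=\int\xi_1(x,y)\xi_2(x,y)F(x,dy)$. Its second moment does not depend on $x$, and dominated convergence gives

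$$\theta^{-3}\mathrm Eh_x^2=\theta^{-3}\iint K(y,y')^2\phi(y)\phi(y')\,dy\,dy'\to\int\phi^4\int g^2=\frac{\sqrt2-1}{3\pi^2}.$$

For the last equality, $\int\phi^4=\sqrt{\pi/2}/(4\pi^2)$. If $A\le A'$ are the ordered absolute values of two independent standard normal variables, polar coordinates give

$$\int g^2=\mathrm E\big[A^2A'-A^3/3\big]=\frac{8(\sqrt2-1)}{3\sqrt{2\pi}}.$$

Next, $h_{-x}=h_x$ and

$$|h_x|\le\theta|D_{1,x}|\,\mathbf 1\big\{|M_{1,x}-M_{2,x}|\le\theta(|D_{1,x}|+|D_{2,x}|)\big\}.$$

Fix unit vectors $x'\ne\pm x$. Since the covariance operator is injective, $(M_{1,x}-M_{2,x},M_{1,x'}-M_{2,x'})$ has a density bounded uniformly in $n$. Thus $\mathrm E|h_xh_{x'}|=O(\theta^4)$. For all $x,x'$ we have $|\mathrm Eh_xh_{x'}|\le\mathrm Eh_x^2$.

Now apply dominated convergence to $\sigma^2=\iint\mathrm E[h_xh_{x'}]\,\mathcal P(dx)\mathcal P(dx')$. The only atoms of $\mathcal P$ are the vectors $\pm e_i$, so

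$$\frac{\sigma^2}{\theta^3}\to\frac{\sqrt2-1}{3\pi^2}\,\nu_1(\{1\})^2\sum_i\nu_2(\{i\})^2,\qquad\text{and hence}\quad8n^2\sigma^2\to\kappa c.$$

*The case $c=0$.* Here $\mathrm E\sum_{i,j}\langle\xi_i,\xi_j\rangle^2\le ns+n^2\sigma^2\to0$ and $\mathrm E\|S\|^2/n=Q(v)\to0$. By degeneracy and (A.3), both $\|S\|^2$ and $\|S^*\|^2$ equal $\sum_j\|\xi_j\|^2+o_P(1)$. Theorem 5(a) gives $n\mathrm{CvM}_n^*-n\mathrm{CvM}_n\to1/2$ in probability. Therefore $\mathrm E\varphi_n^*\to0$.

*The case $0<c<\infty$.* Now $s=o(n\sigma^2)$, so Theorem 5(b) applies. By Jensen's inequality in $x$, Schur's test and (A.5), the largest eigenvalue of $\Sigma$ is at most

$$\sup_y\int K(y,y')\phi(y')\,dy'\le\theta^2\int g=o(\sigma).$$

Lyapunov's theorem shows that $\Psi$ converges to the $N(0,2)$ distribution function. After centering by $\operatorname{tr}\Sigma$ and dividing by $\sigma$, Theorem 5 shows that the statistic and the bootstrap quantile equal

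$$W_n+\frac1{2n\sigma}+o_P(1)\qquad\text{and}\qquad\sqrt2\,\Phi^{-1}(1-\alpha)+\frac1{n\sigma}+o_P(1),$$

respectively. Since $W_n/\sqrt2$ is asymptotically standard normal and $2\sqrt2\,n\sigma\to\sqrt{\kappa c}$, the claim follows. $\square$
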